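\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}[1]{\langle {#1} \rangle}
\newcommand{\boxm}[1]{[{#1}]}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PDL}{\mathtt{PDL}}
\newcommand{\NPDL}{\mathbb{N}\PDL}
\newcommand{\EPDL}{\mathbb{E}\PDL}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Ack}{\textup{\textsc{ackermann}}}
\newcommand{\Exp}{\textup{\textsc{exptime}}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\spend}{\mathsf{spend}}
\newcommand{\setm}{\mathsf{set}}
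\newcommand{\drop}{\mathsf{drop}}

\title[PDL with Replenishable Resources]{Propositional Dynamic Logic with Replenishable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We introduce $\EPDL$, a variant of Propositional Dynamic Logic in which transitions consume and release integer amounts of $d$ resources (such as memory or energy). Its modalities state that a program can be executed from a given budget without running out at any intermediate step. Each entry of a budget is a natural number or $\infty$. Although the logic lacks the finite model property, we prove that its satisfiability problem is decidable. The problem is \Ack-complete for every fixed $d \geq 3$ and when $d$ is part of the input, with a lower bound that uses infinite budget entries. For $d = 1$ it is \Exp-complete, even with budgets written in binary. We also show that if only the net cost of an execution has to respect the budget, then satisfiability is undecidable, already for one resource and finite budgets.
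\end{abstract}

\maketitle

\section{Introduction}\label{section:Introduction}

\emph{Propositional Dynamic Logic} ($\PDL$) describes what regular programs can achieve, and it is decidable whether one such description follows from another \cite{FischerLadner,HKT}. Manoorkar and Poiger \cite{MP} recently added \emph{costs} to this picture. In their logic $\NPDL$ transitions are weighted by natural numbers, and $\diam{\pi}^m\varphi$ asks for an execution of $\pi$ which ends in $\varphi$ and has weight at most $m$. They prove decidability and completeness, name time, memory and energy as intended resources, and propose to investigate other structures of costs.

Natural numbers under addition are a good model of time. Memory, however, is freed and used again, and batteries are recharged. For such \emph{replenishable} resources, an execution is feasible if its \emph{peak} consumption stays within the budget. In this article we study the corresponding logic $\EPDL$ (for `energy $\PDL$'). Transitions carry weights in $\Z^d$, where negative entries release resources, and $\diam{\pi}^m\varphi$ asks for an execution of which \emph{every prefix} has weight at most $m$. An entry $\infty$ in $m$ leaves the respective resource unmonitored (Section~\ref{section:Logic}).

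With negative weights, the credit available during an execution is no longer bounded by the numbers in the formula. Both ingredients of the decidability proof for $\NPDL$ then fail: there is a satisfiable formula which has no finite model and no model with bounded weights (Example~\ref{example:NoFMP}). Moreover, evaluating a modality on a finite model is a coverability problem for a vector addition system, and satisfiability quantifies over all models.

Our main result is that satisfiability for $\EPDL$ is nevertheless \emph{decidable} (Theorem~\ref{theorem:Decidability}), and that it is \Ack-\emph{complete} for every fixed $d \geq 3$ and for unrestricted $d$ (Theorem~\ref{theorem:Ackermann}). In particular, there is no primitive recursive decision procedure. The upper bound uses two well-quasi-orders. The first compares the credits of the \emph{box} formulas which are in force at a state, and bounds the number of rounds of an elimination procedure (Subsection~\ref{subsection:Rounds}). The second measures these credits relative to the credit of one \emph{diamond} formula, and bounds the length of a path which fulfils it (Subsection~\ref{subsection:Witnesses}). For the lower bound, which uses infinite budget entries, we store arbitrarily many counters in three resources and move them around as in the Tower of Hanoi (Subsection~\ref{subsection:Hanoi}).

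For a \emph{single} resource we show that the problem is \Exp-complete, with budgets in binary (Theorem~\ref{theorem:OneResource}). Thus reasoning about peak memory alone is no harder than standard $\PDL$. This case contains $\NPDL$ (Remark~\ref{remark:NPDL}), for which \cite{MP} gives a doubly exponential bound. Lastly, the condition on prefixes cannot be dropped. If we keep the language of $\NPDL$ and merely replace $\N$ by $\Z$ in its semantics, then satisfiability becomes \emph{undecidable} (Theorem~\ref{theorem:Overdrafts}).

\textbf{Related Work.} Our condition on prefixes is the usual energy condition \cite{Bouyer}. It underlies temporal and strategic logics with production and consumption of resources \cite{BullingFarwer,ALNR}, from which we take the conventions that budgets may contain $\infty$ and that every modality comes with a fresh budget. The decidability and complexity results for these logics \cite{ALNR,ABDL} concern \emph{model checking}, as do those for the recent resource-bounded $\PDL$ of Liang and W\'ang \cite{LiangWang}. \emph{Satisfiability} is decidable for $\NPDL$ and for a weighted alternation-free $\mu$-calculus \cite{LMX}, where weights are non-negative. It is also decidable for $\PDL$ with visibly pushdown programs \cite{LLS}, which can follow one counter whose changes are fixed by the names of the actions, while context-free programs in general lead to undecidability \cite{HPS}. We know of no earlier decision procedure for satisfiability in a dynamic logic with several replenishable resources. Our proofs build on Pratt's elimination method \cite{Pratt}, on the theory of well-structured systems \cite{ACJT,FinkelSchnoebelen,FFSS}, and on Schnoebelen's lower bound for lossy counter machines \cite{Schnoebelen}. The undecidability result is a reduction from Krob's theorem \cite{Krob}.

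\section{Propositional Dynamic Logic with Replenishable Resources}\label{section:Logic}

In this section, we define weighted models and affordable paths (Subsection~\ref{subsection:Models}) and use them to interpret our language (Subsection~\ref{subsection:Syntax}). For background on $\PDL$ we refer to \cite{HKT}.

\subsection{Budgets and Affordable Paths}\label{subsection:Models}

Let $d \geq 1$ be the number of resources and $\N^\infty = \N \cup \{\infty\}$. A \emph{weight} is a vector in $\Z^d$. A \emph{budget}, or \emph{credit}, is a vector in $(\N^\infty)^d$. We write $k(l)$ for the $l$-th entry of a vector $k$. Vectors are added and compared entry by entry, with $\infty - n = \infty$ for all $n \in \Z$. Constant vectors are denoted by $0$ and $\infty$.

\begin{definition}[Models]
A \emph{model} $\mathfrak{M} = \langle X, \{R_a\}_a, \Val\rangle$ consists of a set of states $X$, a set of \emph{transitions} $R_a \subseteq X \times \Z^d \times X$ for each atomic program $a$, and a set $\Val(p) \subseteq X$ for each propositional variable $p$.
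\end{definition}

\begin{definition}[Affordable paths]
A \emph{path} consists of states $x_0, \dots, x_N$ with $N \geq 0$ and transitions $(x_{j-1}, w_j, x_j) \in R_{a_j}$ for $1 \leq j \leq N$. The path, or just its sequence of weights, is \emph{affordable with} the budget $m$ if
$$
w_1 + \dots + w_j \leq m \quad \text{for all } j \leq N.
$$
\end{definition}

\subsection{Syntax and Semantics}\label{subsection:Syntax}

The language is that of \cite{MP}, except that the superscripts now range over $(\N^\infty)^d$.

\begin{definition}[Formulas \& Programs]
The formulas and programs of $\EPDL$ with $d$ resources are given by
$$
\varphi ::= p \mid \neg\varphi \mid \varphi \wedge \varphi \mid \diam{\pi}^m\varphi,
\qquad
\pi ::= a \mid \pi \cup \pi \mid \pi;\pi \mid \pi^\ast \mid \varphi?,
$$
where $m$ is a budget. We abbreviate $\neg\diam{\pi}^m\neg\varphi$ by $\boxm{\pi}^m\varphi$. In the size $|\varphi|$, numbers are counted in binary.
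\end{definition}

\begin{definition}[Satisfaction]\label{definition:Satisfaction}
An \emph{$a$-path} is a single transition in $R_a$, and a \emph{$\psi?$-path} is a path of length $0$ at a state satisfying $\psi$. The sets of paths of $\pi_1 \cup \pi_2$, $\pi_1;\pi_2$ and $\pi^\ast$ are obtained by union, concatenation and finite iteration. Variables and Boolean connectives have their usual meaning, and $\mathfrak{M}, x \Vdash \diam{\pi}^m\varphi$ holds if and only if some $\pi$-path from $x$ is affordable with $m$ and ends in a state satisfying $\varphi$.
\end{definition}

A formula is \emph{satisfiable} if it holds at a state of some model, and \emph{valid} if its negation is not satisfiable. The modalities $\diam{\pi}^\infty$ are those of standard $\PDL$.

\begin{example}[Peak memory]
Let the two resources be memory and time, and let $\mathsf{alloc}$ and $\mathsf{free}$ have the weights $(1,1)$ and $(-1,1)$. Executions of $(\mathsf{alloc};\mathsf{free})^n$ and of $\mathsf{alloc}^n;\mathsf{free}^n$ have the same total weight. The former are affordable with $(1,2n)$, while the latter need $(n,2n)$. The formula
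$$
\boxm{(\mathsf{alloc} \cup \mathsf{free})^\ast}^{(8,\infty)}\diam{\mathsf{cleanup}}^{(0,5)}\mathsf{idle}
$$
says that after any computation which fits into eight memory cells, the system can be cleaned up in five time units, using only memory which the cleanup itself has freed.
\hfill $\blacksquare$
\end{example}

\begin{example}[No finite models, no bounded weights]\label{example:NoFMP}
For $d = 1$ consider
$$
\boxm{b^\ast}^\infty\big(\diam{b;e}^0\top \wedge \boxm{e}^0\bot \wedge \diam{a}^\infty\top\big) \wedge \boxm{b^\ast;a}^0\bot.
$$
This holds at $0$ in the model on $\N$ where $n$ has a $b$-transition of weight $-1$ to $n+1$, an $e$-loop of weight $1$ and an $a$-loop of weight $n+1$. In any model of the formula, the $e$-transitions at $b^\ast$-reachable states have positive weight, so there is an infinite $b$-path $x_0, x_1, \dots$ with negative weights. Each $x_n$ has an $a$-transition, and all of its $a$-transitions weigh more than $n$. Hence the weights are unbounded, and no state occurs infinitely often on the path.
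\hfill $\blacksquare$
\end{example}

\begin{remark}[Relation to $\NPDL$]\label{remark:NPDL}
For $d = 1$, finite budgets and non-negative weights, Definition~\ref{definition:Satisfaction} agrees with the semantics of $\NPDL$ (keep the cheapest $a$-transition between any two states). Non-negativity can be enforced with a fresh program $e$: a formula $\varphi$ over $a_1, \dots, a_n$ is $\NPDL$-satisfiable if and only if
$\varphi \wedge \boxm{(\bigcup_i a_i)^\ast}^\infty(\diam{e}^1\top \wedge \bigwedge_i \boxm{a_i;e}^0\bot)$
is $\EPDL$-satisfiable.
\end{remark}

\section{Decidability}\label{section:Decidability}

In this section, we decide satisfiability for any number of resources. We characterize it by an elimination process on an infinite set (Subsection~\ref{subsection:Bans}), bound the number of rounds of this process (Subsection~\ref{subsection:Rounds}), and make each round effective (Subsection~\ref{subsection:Witnesses}). Throughout, $\varphi$ is a fixed formula and $c$ is the maximum of $1$ and the finite entries of its budgets.

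\subsection{Bans and Witnesses}\label{subsection:Bans}

Subformulas of $\varphi$ include those inside tests. A \emph{type} is a set $t$ of subformulas which respects the Boolean connectives: a subformula $\neg\psi$ is in $t$ iff $\psi$ is not, and a subformula $\psi_1 \wedge \psi_2$ is in $t$ iff both conjuncts are. Let $T$ be the set of types.

A \emph{diamond} is a subformula $\delta = \diam{\pi}^m\psi$, and we write $m_\delta = m$. For each diamond, fix a non-deterministic automaton with linearly many states and initial state $q_\delta$ for the regular expression $\pi;\psi?$, whose letters are atomic programs and tests. Let $Q$ be the disjoint union of the state sets. We write $q \xrightarrow{t,a} q'$ if $q'$ can be reached from $q$ by reading some tests $\chi?$ with $\chi \in t$ and then $a$. We call $q$ \emph{$t$-final} if a final state can be reached from $q$ by reading only such tests. A sequence $t_0, a_1, t_1, \dots, a_N, t_N$ is \emph{accepted from} $q_0$ if there are $q_1, \dots, q_N$ such that $q_{j-1} \xrightarrow{t_{j-1},a_j} q_j$ for all $j$ and $q_N$ is $t_N$-final.

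Suppose that the states of a model are labelled by types which are correct about the proper subformulas of $\delta$. Then the following is immediate from the definitions.
\begin{equation}\label{equation:Automata}
\text{$x \Vdash \delta$ iff some path from $x$ is affordable with $m_\delta$ and accepted from $q_\delta$.}
\end{equation}

A false diamond therefore restricts all states which can be reached from $x$ within its budget. We record these restrictions as follows.

\begin{definition}[Bans \& Positions]
A \emph{ban} is a pair $(q,k)$ of a state $q \in Q$ and a credit $k$. A type $t$ \emph{issues} the bans
$$
\nu(t) = \{(q_\delta, m_\delta) \mid \delta \text{ a diamond},\ \delta \notin t\}.
$$
A \emph{position} is a pair $s = (t,\sigma)$ of a type and a finite set of bans. It has a \emph{clash} if the state of some ban in $\sigma \cup \nu(t)$ is $t$-final. A \emph{step} $(a,w,t')$ consists of an atomic program of $\varphi$, a weight and a type. It \emph{leads} from $s$ to the position
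$$
\big(t',\ \{(q', k-w) \mid (q,k) \in \sigma \cup \nu(t),\ q \xrightarrow{t,a} q',\ w \leq k\}\big).
$$
\end{definition}

We call $(q',k-w)$ a \emph{descendant} of $(q,k)$, and use the same word after several steps. If $w \not\leq k$, the ban \emph{expires}. By the bans of a position $(t,\sigma)$ we mean those in $\sigma$.

\begin{definition}[Witnesses]
Let $U$ be a set of positions, $s = (t,\sigma)$ a position, $q \in Q$ and $r$ a credit. A \emph{$U$-witness} for $(s,q,r)$ is a sequence of $N \geq 0$ steps $(a_j,w_j,t_j)$ such that
\begin{itemize}
\item $t, a_1, t_1, \dots, a_N, t_N$ is accepted from $q$,
\item $w_1, \dots, w_N$ is affordable with $r$,
\item the positions $s_1, \dots, s_N$ to which the steps successively lead from $s$ are in $U$.
\end{itemize}
A $U$-witness \emph{for $\delta$ at $s$} is one for $(s,q_\delta,m_\delta)$. Let $\Gamma(U)$ be the set of positions $s = (t,\sigma)$ without a clash such that every diamond in $t$ has a $U$-witness at $s$.
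\end{definition}

\begin{proposition}\label{proposition:Characterization}
The formula $\varphi$ is satisfiable if and only if some set $U \subseteq \Gamma(U)$ contains a position $(t,\varnothing)$ with $\varphi \in t$.
\end{proposition}
\begin{proof}
Given a model of $\varphi$, label each state $x$ by the type $t(x)$ of its true subformulas. Say that $x$ \emph{obeys} $(q,k)$ if no path from $x$ is affordable with $k$ and accepted from $q$. Let $U$ consist of all positions $(t(x),\sigma)$ such that $x$ obeys the bans in $\sigma$. By \eqref{equation:Automata}, $x$ also obeys those in $\nu(t(x))$, and paths of length $0$ show that there is no clash. If $(x,w,y) \in R_a$, then $y$ obeys all descendants under the step $(a,w,t(y))$, since a violating path from $y$ would extend to one from $x$. Hence the path which \eqref{equation:Automata} provides for a diamond in $t(x)$ yields a $U$-witness, and $U \subseteq \Gamma(U)$.

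Conversely, let $U \subseteq \Gamma(U)$. Take $U$ as the set of states, put $(s,w,s') \in R_a$ if a step $(a,w,t')$ leads from $s$ to $s'$, and let $p$ hold at $(t,\sigma)$ iff $p \in t$. We show by induction that a subformula holds at $s = (t,\sigma)$ iff it belongs to $t$. Only a diamond $\delta$ needs an argument. If $\delta \in t$, its $U$-witness is a path as in \eqref{equation:Automata}. If $\delta \notin t$, suppose that there is such a path $s = s_0, \dots, s_N$, with weights $w_j$ and accepting states $q_0, \dots, q_N$. Then $(q_0,m_\delta) \in \nu(t)$, and $(q_j, m_\delta - w_1 - \dots - w_j)$ is a ban of $s_j$ for all $j \geq 1$. So $s_N$ has a clash, a contradiction.
\end{proof}

Let $W_0$ be the set of all positions and $W_{i+1} = \Gamma(W_i)$. Since $\Gamma$ is monotone, these sets decrease, and each of them contains every $U$ with $U \subseteq \Gamma(U)$.

\subsection{Bounding the Number of Rounds}\label{subsection:Rounds}

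A ban with more credit forbids more paths. Accordingly, put $(t,\sigma) \preceq (t,\sigma')$ if for every $(q,k) \in \sigma$ there is $(q,k') \in \sigma'$ with $k \leq k'$. Positions are \emph{equivalent} if each is below the other. Applying the same step to two positions preserves $\preceq$. It follows that $\Gamma$ preserves downward closed sets, so every $W_i$ is downward closed.

\begin{remark}[Flushing]\label{remark:Flushing}
Consider a $U$-witness for $\delta$ at $s$, where $U$ is downward closed. In all coordinates $l$ with $m_\delta(l) = \infty$, replace every $w_j(l)$ by a number which exceeds $c$ and all finite entries of the credits in $s$. Every ban which is finite in such a coordinate now expires at the next step, and the other bans are not affected. The positions visited only lose bans, so the result is again a $U$-witness. We call it \emph{flushed}.
\end{remark}

\begin{definition}[Truncation]
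For $K \in \N$, the position $s|_K$ is obtained from $s$ by replacing each \emph{finite} entry $n$ of a credit by $\min\{n,K\}$. A set $U$ is \emph{$K$-stable} if $s \in U \Leftrightarrow s|_K \in U$ for all $s$.
\end{definition}

\begin{lemma}\label{lemma:Truncation}
If $U$ is downward closed and $K$-stable, then $\Gamma(U)$ is $(K+c)$-stable. In particular, $W_i$ is $ic$-stable.
\end{lemma}
\begin{proof}
Let $s' = s|_{K+c}$. Since $s' \preceq s$, it suffices to show that $s' \in \Gamma(U)$ implies $s \in \Gamma(U)$. Clashes do not depend on credits. Take a $U$-witness for $\delta$ at $s'$, flush it with a number which is also large enough for $s$, and apply its steps to $s$. Bans which are finite in a flushed coordinate expire at once in both cases. If any other ban of $s$ differs from its truncation in coordinate $l$, then both entries are at least $K+c$ and $m_\delta(l) \leq c$. By affordability, both entries stay at least $K$ along the witness. So the same descendants survive, and the positions reached from $s$ and from $s'$ have the same $K$-truncations. Thus the steps form a $U$-witness at $s$.
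\end{proof}

For $d \geq 2$ a position can contain arbitrarily many incomparable bans. This does not happen in the positions we need, because a ban never has much more credit than an older one which is still alive.

\begin{definition}[Tame positions]
A position is \emph{tame} if its bans can be listed as $(q_1,k_1), \dots, (q_n,k_n)$ such that $k_j(l) \leq k_i(l) + c$ whenever $i < j$ and both entries are finite. We put $D = |Q|(c+2)^d$.
\end{definition}

\begin{lemma}\label{lemma:Tame}
Steps, truncation and deletion of bans preserve tameness. From every tame position one can delete bans to obtain an equivalent position with at most $D$ bans.
\end{lemma}
\begin{proof}
For a step, first append $\nu(t)$ to the list. This is allowed since its finite entries are at most $c$ and all entries are non-negative. Then replace each ban by its descendants, which subtracts the same vector from all credits. The claims on truncation and deletion are clear.

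Now classify bans by their state and by the residues of their entries modulo $c+1$, with $\infty$ as an additional residue. There are $D$ classes. If the bans with indices $i < j$ are in the same class, then $k_j(l) \leq k_i(l) + c$ implies $k_j(l) \leq k_i(l)$. So it suffices to keep the first ban of each class.
\end{proof}

Let $A$ be the Ackermann function, given by $A(0,n) = n+1$, $A(i+1,0) = A(i,1)$ and $A(i+1,n+1) = A(i,A(i+1,n))$. A quantity depending on an input of size $n$ is \emph{Ackermannian} if it is at most $A(h(n),h(n))$ for some primitive recursive $h$. Such bounds are preserved by primitive recursive functions, and by $A(g(n),\cdot)$ for primitive recursive $g$. The class \Ack{} consists of the problems decidable in Ackermannian time, and hardness refers to primitive recursive many-one reductions \cite{Schmitz}. We use the following form of the length function theorem for Dickson's lemma (see \cite{FFSS} and \cite[Chapter 2]{SchmitzSchnoebelen}).

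\begin{fact}\label{fact:Dickson}
There is a primitive recursive function $g$ with the following property. Let $|F| \leq n$ and $b \geq 1$, and let $(f_0,v_0), (f_1,v_1), \dots$ be a sequence in $F \times \N^n$ such that the entries of $v_i$ are at most $b(i+1)$. If there are no $i < j$ with $f_i = f_j$ and $v_i \leq v_j$, then the sequence has at most $A(g(n),b)$ terms.
\end{fact}

The \emph{shape} of a position with a list of at most $D$ bans consists of its type, the list of the states of its bans, and the places of the entries $\infty$. Fix a number $n_\varphi$, elementary in $|\varphi|$, which bounds both $d(D+1)$ and $|Q|$ times the number of shapes. Put $E = g(n_\varphi)$ and $L = A(E,c)$.

\begin{proposition}\label{proposition:Rounds}
The sets $W_L$ and $W_{L+1}$ have the same tame members. The formula $\varphi$ is satisfiable if and only if $(t,\varnothing) \in W_L$ for some type $t$ containing $\varphi$.
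\end{proposition}
\begin{proof}
Witnesses at tame positions visit only tame positions. Hence if $W_i$ and $W_{i+1}$ have the same tame members, then so do $W_{i+1}$ and $W_{i+2}$. If the first claim fails, we can therefore choose a tame $s_i \in W_i \setminus W_{i+1}$ for every $i \leq L$. Both of these sets are $(i+1)c$-stable, so by Lemma~\ref{lemma:Tame} we may assume that $s_i$ has at most $D$ bans, with finite entries at most $(i+1)c$. Describe $s_i$ by its shape and the vector of its finite entries, padded with zeros. Fact~\ref{fact:Dickson} yields $i < j$ with $s_i \preceq s_j$. But then $s_i \in W_j \subseteq W_{i+1}$, a contradiction.

Consequently, the tame members of $W_L$ form a set $U \subseteq \Gamma(U)$. As $(t,\varnothing)$ is tame, the second claim follows from Proposition~\ref{proposition:Characterization}.
\end{proof}

\subsection{Bounding Witnesses}\label{subsection:Witnesses}

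It remains to search for witnesses. Here the order $\preceq$ is not enough: releasing resources helps the diamond, but it strengthens all bans by the same amount. We therefore measure the credit of a ban relative to the credit left to the diamond.

\begin{proposition}\label{proposition:Witnesses}
Let $U$ be downward closed and $K$-stable, let $H = K + c$, and let $s$ be a tame position with finite entries at most $H$. If $\delta$ has a $U$-witness at $s$, then it has one of length $N \leq A(E,(D+2)(H+1))$ in which all entries of weights have absolute value at most $(N+D+1)(H+1)$.
\end{proposition}
\begin{proof}
Let $J$ be the set of coordinates in which $m_\delta$ is finite. By Remark~\ref{remark:Flushing} we may restrict attention to steps whose weights equal $H+1$ outside $J$. Bans with a finite entry outside $J$ then have no descendants, so we delete them from $s$. By Lemma~\ref{lemma:Tame} we may also assume that $s$ has at most $D$ bans. From now on, all arithmetic concerns the coordinates in $J$.

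We consider triples $z = ((t,\sigma),q,r)$ where $r$ is finite exactly on $J$ and the credits in $\sigma$ are infinite outside $J$. Let $\len(z)$ be the least length of a $U$-witness for $z$, or $\infty$ if there is none. The \emph{depth} of a ban $(q',k) \in \sigma$ is
$$
r - k \in (\Z \cup \{-\infty\})^J.
$$
A step subtracts the same weight from $r$ and from $k$, so descendants inherit the depth.

\textbf{Monotonicity.} Write $z \sqsubseteq z'$ if the two triples have the same $t$ and $q$, their credits satisfy $r \leq r'$, and for every ban of $z'$ there is a ban of $z$ with the same state and smaller or equal depth. We claim that
\begin{equation}\label{equation:Monotone}
z \sqsubseteq z' \quad \Rightarrow \quad \len(z') \leq \len(z).
\end{equation}
An empty witness for $z$ is also one for $z'$. In a non-empty witness for $z$, replace the first weight $w$ by $w' = w + r' - r \geq w$ and start from $z'$. The remaining credit is $r' - w' = r - w$, as before. If $r - k \leq r' - k'$, then $k' - w' \leq k - w$, and for a ban of credit $k$ in $\nu(t)$ we have $k - w' \leq k - w$. So the first position reached, and hence every later one, is $\preceq$-below the corresponding position of the original witness. This proves \eqref{equation:Monotone}.

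\textbf{Compression.} Suppose that $z$ has at most $D$ bans and $\len(z) = n < \infty$. Fix a shortest witness, with remaining credits $r = r_0, r_1, \dots, r_n$. For $l \in J$ let $P_l \subseteq \N$ consist of $0$, the numbers $r_j(l)$, and the positive $l$-th entries of the depths in $z$. Define $f_l \colon P_l \to \N$ by $f_l(0) = 0$ and
$$
f_l(x) - f_l(y) = \min\{x-y,\ H+1\} \quad \text{for consecutive } y < x \text{ in } P_l.
$$
Extend $f_l$ by the identity to negative integers and $-\infty$. Then $f_l$ is increasing, $f_l(x) \leq x$, and $f_l(x) \leq (n+D+1)(H+1)$. Moreover, for finite $x,y$ in its domain,
\begin{equation}\label{equation:Gaps}
\text{$x-y$ and $f_l(x)-f_l(y)$ are equal, or both $> H$, or both $< -H$.}
\end{equation}
Let $f$ act on vectors by applying $f_l$ in coordinate $l$. Obtain $z^\circ$ from $z$ by replacing $r$ by $f(r)$ and giving each ban of depth $u$ the credit $f(r) - f(u)$. This credit is non-negative since $u \leq r$. Clearly $z^\circ \sqsubseteq z$.

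In the witness, replace the $j$-th weight by $f(r_{j-1}) - f(r_j)$. The new weights are affordable with $f(r)$. In the original witness, the $l$-th entry of a descendant after $j$ steps, if it is finite, is given by one of the expressions
$$
r_j(l) - u(l) \qquad \text{or} \qquad m + r_j(l) - r_i(l).
$$
The first applies to a ban of $z$ of depth $u$. The second applies to a ban issued after $i < j$ steps with $l$-th entry $m \leq c$. The ban expires as soon as such an expression is negative. For the new steps from $z^\circ$, the same holds with $f$ applied to $u$, $r_i$ and $r_j$. By \eqref{equation:Gaps}, the old and new values are equal, or both greater than $K$, or both negative. So the same descendants survive, and corresponding positions have the same $K$-truncation. Hence the new steps form a $U$-witness for $z^\circ$. Together with \eqref{equation:Monotone}, this gives $\len(z^\circ) = n$.

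\textbf{The bounds.} Take a shortest witness for $z_0 = (s,q_\delta,m_\delta)$, and let $z_0, \dots, z_N$ be the triples along it, with automaton states from an accepting run. Then $\len(z_j) = N-j$. Their positions are tame, so we may reduce each to at most $D$ bans without changing $\len$. All finite entries of depths are at least $-H$, because this holds in $z_0$ and for newly issued bans.

Put $y_n = z_{N-n}^\circ$ for $n \leq N$. As $\len(y_n) = n$, there are no $n < n'$ with $y_n \sqsubseteq y_{n'}$. Describe $y_n$ by its shape and automaton state, and by the vector formed from its credit and the finite entries of its depths, the latter increased by $H$. The entries of this vector are at most $(n+D+2)(H+1) \leq (n+1)(D+2)(H+1)$. For equal shapes and states, the order on these vectors implies $\sqsubseteq$. So Fact~\ref{fact:Dickson} gives the bound on $N$.

Finally, the credit and the depths of $z_0$ are at most $c \leq H$ on $J$, whence $z_0^\circ = z_0$. The compressed witness for $z_0$ has weights of the required size.
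\end{proof}

\begin{theorem}[Decidability]\label{theorem:Decidability}
Satisfiability for $\EPDL$ is decidable and belongs to \Ack, also when $d$ is part of the input. The same holds for validity.
\end{theorem}
\begin{proof}
By Proposition~\ref{proposition:Rounds} it suffices to decide, for $i \leq L$, whether a tame position $s$ is in $W_i$. We use recursion on $i$, where the case $i = 0$ is trivial. To decide $s \in W_{i+1}$, replace $s$ by $s|_{(i+1)c}$, as Lemma~\ref{lemma:Truncation} permits, and check that there is no clash. For each diamond in its type, try all sequences of steps within the bounds of Proposition~\ref{proposition:Witnesses} for $U = W_i$ and $K = ic$. The positions they visit are tame, so their membership in $W_i$ can be decided recursively.

The number $E$ is primitive recursive in $|\varphi|$ and $H \leq Lc$. Hence $L$ and the bounds on witnesses are Ackermannian, and the running time is elementary in these numbers.
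\end{proof}

\section{Complexity Bounds}\label{section:Complexity}

In this section, we show that Theorem~\ref{theorem:Decidability} is optimal from three resources onwards. We construct counter machines which tolerate a certain kind of error (Subsection~\ref{subsection:Leaks}) and describe them by formulas (Subsection~\ref{subsection:Hanoi}). We then treat the case of one resource (Subsection~\ref{subsection:One}).

\subsection{Counter Machines with Leaks}\label{subsection:Leaks}

A \emph{counter machine} has a non-deterministic finite control with an initial state and a goal state, and counters $x_0, \dots, x_k$ which start at $0$. Its instructions increment a counter, decrement a positive counter, or test that a counter is zero. A \emph{leak} removes one unit from some $x_i$ and either discards it or adds it to some $x_j$ with $j < i$. In a \emph{leaky} run, any number of leaks may occur between instructions. An \emph{exact} run has none.

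As in \cite{Schnoebelen}, we compute a large number, use it as a budget for a simulation, and then run the computation backwards to detect errors. Since leaks can \emph{increase} counters, we need a potential which is monotone for the lexicographic order. We define it in the norm-based style of \cite{BCW}.

\begin{proposition}\label{proposition:Leaks}
Let $P$ be a problem in \Ack. From an input $u$ one can compute, primitive recursively, a counter machine with the following properties.
\begin{enumerate}[label = (\roman*)]
\item If $u \in P$, then an exact run reaches the goal.
\item If a leaky run reaches the goal, then $u \in P$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the usual simulation of a Turing machine by two counters, the counters are elementary in the running time. So we can compute $k \geq 2$ and a deterministic two-counter machine $\mathcal{N}$ which accepts iff $u \in P$, and whose counters start at $0$ and always satisfy $2y_1 + 3y_2 \leq A(k,k)$.

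\textbf{The potential.} Order $\N^k$ lexicographically and write $|v|$ for the sum of the entries of a vector. Define $\Psi(0,n) = n$ and, for $v \neq 0$,
$$
\Psi(v,n) = \max\{\Psi(v',n+1) \mid v' <_{\mathrm{lex}} v,\ |v'| \leq n+1\}.
$$
This function is monotone in $v$ by definition, and in $n$ by induction on $v$. For counter values $x = (x_k, \dots, x_0)$ let $\hat{x} = (x_k, \dots, x_1)$ and $\Psi(x) = \Psi(\hat{x},|x|)$. We also use the sums $S_j(x) = x_j + \dots + x_k$. Comparing the vectors $\hat{x}$ lexicographically is the same as comparing the vectors $(S_k(x), \dots, S_1(x))$. A leak increases no $S_j$, and hence does not increase $\Psi$.

\textbf{Two subroutines.} A \emph{transfer} from $x_i$ to $x_j$ repeats `decrement $x_i$, increment $x_j$' any number of times. For $1 \leq i \leq k$ we define:
\begin{itemize}
\item $\mathsf{Fwd}_i$: decrement $x_i$, increment $x_{i-1}$ twice, and transfer from $x_0$ to $x_{i-1}$.
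\item $\mathsf{Bwd}_i$: test $x_{i-2}, \dots, x_0$ for zero in this order, decrement $x_{i-1}$ twice, increment $x_i$, transfer from $x_{i-1}$ to $x_0$, and test $x_{i-1}, \dots, x_1$ for zero in this order.
\end{itemize}
For $i = 1$ both lists of tests are empty. We claim that $\Psi(x') \leq \Psi(x)$ whenever a leaky execution of a subroutine leads from $x$ to $x'$.

\emph{$\bullet$ Case $\mathsf{Fwd}_i$}: The sums $S_j$ with $j > i$ do not grow and $S_i$ decreases, so $\hat{x}' <_{\mathrm{lex}} \hat{x}$. Also $|\hat{x}'| \leq |x'| \leq |x|+1$. Therefore $\Psi(x') \leq \Psi(\hat{x}',|x|+1) \leq \Psi(x)$.

\emph{$\bullet$ Case $\mathsf{Bwd}_i$}: When $x_j$ passes a zero test, $S_j$ equals $S_{j+1}$. So after the first list of tests the total is at most $n := S_{i-1}(x)$, and $|x'| \leq n-1$. Likewise, the second list ensures $S_j(x') \leq S_i(x)+1$ for $1 \leq j \leq i$, while $S_j(x') \leq S_j(x)$ for $j > i$. Thus
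$$
\hat{x}' \leq_{\mathrm{lex}} v := (x_k, \dots, x_{i+1}, x_i+1, 0, \dots, 0).
$$
Let $v' <_{\mathrm{lex}} v$ and $|v'| \leq n$. Either the part of $v'$ with indices $k, \dots, i$ is lexicographically below $(x_k, \dots, x_i)$, or it equals this vector and the remaining entries sum to at most $x_{i-1}$. In both cases $v' \leq_{\mathrm{lex}} \hat{x}$. Hence $\Psi(x') \leq \Psi(v,n-1) \leq \Psi(\hat{x},n) \leq \Psi(x)$.

On the other hand, suppose that $\hat{x} \neq 0$, and let $i \geq 1$ be least with $x_i > 0$. Execute $\mathsf{Fwd}_i$ without leaks, emptying $x_0$ if $i \geq 2$. Then $|x'| = |x|+1$, and $\hat{x}'$ is the largest $v' <_{\mathrm{lex}} \hat{x}$ with $|v'| \leq |x|+1$. This \emph{optimal step} preserves $\Psi$, and an exact execution of $\mathsf{Bwd}_i$ undoes it.

Let $x^\circ = (1,0,\dots,0,k)$ and $B = \Psi(x^\circ)$. Optimal steps lead from $x^\circ$ to $(0,\dots,0,B)$. Suppose that $x_{i-1}, \dots, x_1$ are zero and $x_0 = n$. Removing one unit from $x_i$ by optimal steps, until these counters are zero again, leaves $x_0 = G_i(n)$, where $G_1(n) = n+2$ and $G_{i+1}(n) = G_i^{n+2}(0)$. Since $A(i+1,n)$ is the $(n+1)$-fold iterate of $A(i,\cdot)$ at $1$, induction gives $G_i(n) \geq A(i,n)$. Therefore $B = G_k(k) \geq A(k,k)$.

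\textbf{The machine.} It reaches its goal after the following phases.
\begin{enumerate}
\item Increment $x_k$ once and $x_0$ $k$ times. Call subroutines $\mathsf{Fwd}_i$ any number of times. Test $x_k, \dots, x_1$ for zero in this order.
\item Simulate $\mathcal{N}$ on $x_1, x_2$, accompanying each increment of $x_j$ by $j+1$ decrements of $x_0$, and each decrement of $x_j$ by $j+1$ increments of $x_0$. If $\mathcal{N}$ accepts, decrement $x_1$ and $x_2$ in the same manner any number of times, and test first $x_2$ and then $x_1$ for zero.
\item Call subroutines $\mathsf{Bwd}_i$ any number of times.
\item Decrement $x_k$ once and $x_0$ $k$ times.
\end{enumerate}
If $u \in P$, use optimal steps in (1) and undo them in (3). The simulation never blocks on $x_0$, as $B \geq A(k,k)$. This proves \emph{(i)}.

For \emph{(ii)}, consider a leaky run to the goal. After the initial increments we have $\Psi \leq B$, so phase (2) starts with $\hat{x} = 0$ and $x_0 \leq B$. Phase (4) must start with $x_k \geq 1$ and $|x| \geq k+1$, hence with $\Psi \geq B$. So phase (2) ends with $\hat{x} = 0$ and $x_0 \geq B$. During this phase $x_3, \dots, x_k$ are zero, each simulated instruction preserves $x_0 + 2x_1 + 3x_2$, and each leak strictly decreases this number. Thus no leak occurs in phase (2), and $\mathcal{N}$ accepts.
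\end{proof}

\subsection{Three Resources and the Tower of Hanoi}\label{subsection:Hanoi}

A box with budget $0$ for one resource remains in force as long as that resource does not fall below its current level. We use such boxes as marks which divide one resource into several counters.

\begin{proposition}\label{proposition:Hanoi}
From a counter machine one can compute in exponential time a formula with three resources which has the following properties. If an exact run reaches the goal, then the formula is unsatisfiable. If the formula is unsatisfiable, then a leaky run reaches the goal.
\end{proposition}
\begin{proof}
We think of the resources $l \in \{1,2,3\}$ as pegs. Each counter sits on one peg, and on each peg the indices increase from bottom to top. A \emph{mark} is a pair $\mu = (i,l)$ of a counter index and a peg. We use the \emph{actions} $\gain_l$, $\spend_l$, $\setm_\mu$ and $\drop_\mu$.

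\textbf{The control graph.} We build a finite graph $\mathcal{G}$ whose edges are labelled by actions. Its main nodes record a control state of the machine and the peg of each counter. The \emph{goal nodes} are the main nodes with the goal state. From the start node $v_0$, the actions $\setm_{(0,1)}, \dots, \setm_{(k,1)}$ lead to the initial state with all counters on peg $1$. Whenever $x_i$ is on top of peg $l$, the following sequences lead from main node to main node, through auxiliary nodes.
\begin{itemize}
\item An increment or decrement of $x_i$ is performed by $\gain_l$ or $\spend_l$, respectively.
\item A zero test of $x_i$ is performed by $\drop_{(i,l)};\setm_{(i,l)}$.
\item If all counters on a peg $l' \neq l$ have indices below $i$, then $x_i$ can be moved there by $\setm_{(i,l')};(\spend_l;\gain_{l'})^\ast;\drop_{(i,l)}$, without changing the control state.
\end{itemize}
Along a path from $v_0$, a mark is \emph{active} if it has been set and not dropped since. The current node determines the active marks, and only inactive marks are set. The \emph{balance} of an active mark $(i,l)$ is the number of actions $\gain_l$ minus the number of actions $\spend_l$ since it was last set. A path from $v_0$ is \emph{legal} if no balance is ever negative.

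On each peg the active marks form a stack. Let the \emph{value} of a mark be its balance minus the balance of the mark directly above it, if there is one. The actions $\gain_l$ and $\spend_l$ change only the value of the top mark of peg $l$. Setting a mark pushes the value $0$. Dropping a mark adds its value to that of the mark below it, or discards the value if there is no such mark. After any change, a value belongs to a top mark and so equals its balance. Conversely, balances are sums of values. Hence a path is legal iff all values stay non-negative.

Read the value of $(i,l)$ as the content of $x_i$. In a zero test the whole content of $x_i$ leaks, and in a move the part which is not transferred leaks. So a legal path to a goal node yields a leaky run to the goal. Conversely, by the solution of the Tower of Hanoi, any counter can be brought to the top of a peg by moves. Transferring the whole content in each move, we turn an exact run to the goal into a legal path to a goal node. It therefore suffices to find a formula which is unsatisfiable iff a legal path reaches a goal node.

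\textbf{The formula.} Its atomic programs are the actions and $e_1, e_2, e_3$. Its variables are $p_v$ for nodes $v$ and $f_\mu$ for marks $\mu$. Let $F_v$ be the disjunction of the $f_\mu$ with $\mu$ active at $v$. Let $\alpha$ be the union of all actions, and $\alpha_\mu$ the union of all actions except $\drop_\mu$. Write $1_l$ for the $l$-th unit vector, and $0_l$ for the budget which is $0$ at $l$ and $\infty$ elsewhere. The \emph{intended weight} $w(a)$ of an action is $1_l$ for $\spend_l$, $-1_l$ for $\gain_l$, and $0$ otherwise. Put
$$
\chi(a,v) = \begin{cases}
\diam{a;p_v?;e_l}^0\top & \text{if } a = \gain_l,\\
\diam{a}^{w(a)}p_v & \text{otherwise.}
\end{cases}
$$
Our formula is $p_{v_0} \wedge \boxm{\alpha^\ast}^\infty\theta$, where $\theta$ is the conjunction of
\begin{enumerate}[label = (\alph*)]
\item $\boxm{e_l}^{0_l}\bot$ for each peg $l$,
\item $p_v \rightarrow F_v \vee \chi(a,v')$ for each edge from $v$ to $v'$ with label $a$,
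\item $\boxm{\setm_\mu}^\infty\boxm{\alpha_\mu^\ast}^{0_l}\neg f_\mu$ for each mark $\mu = (i,l)$,
\item $p_v \rightarrow F_v$ for each goal node $v$.
\end{enumerate}

Suppose that it holds at a state $y_0$ and that a legal path $v_0, a_1, v_1, \dots, a_N, v_N$ reaches a goal node. We construct states $y_j \Vdash p_{v_j}$, connected by $a_j$-transitions of weight at most $w(a_j)$. All of them satisfy $\theta$. Assume that $y_j$ has been found and that $\mu = (i,l)$ is active at $v_j$. The part of the constructed path after the last $\setm_\mu$ is an $\alpha_\mu^\ast$-path, and by legality it is affordable with $0_l$. So (c) gives $y_j \Vdash \neg F_{v_j}$. For $j = N$ this contradicts (d). For $j < N$, (b) provides $y_{j+1}$. If $a_{j+1} = \gain_l$, the weight $w$ of the new transition satisfies $w \leq 0$ and $w + w' \leq 0$, where $w'(l) \geq 1$ by (a). Thus $w \leq -1_l$, as required.

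Suppose instead that no legal path reaches a goal node. Take as states the paths from $v_0$ whose proper prefixes are legal. Extension by an edge with label $a$ is an $a$-transition of weight $w(a)$, and every state has an $e_l$-loop of weight $1_l$ for each $l$. Let $p_v$ hold at the paths ending in $v$. Let $f_\mu$ hold at those at whose end $\mu$ is active with negative balance. Then (a) and (c) hold everywhere. A state ending in $v$ satisfies $F_v$ iff it is not legal, and all extensions of a legal path by one edge are states. This gives (b) and (d), so the formula holds at the empty path.
\end{proof}

\begin{theorem}[Three or more resources]\label{theorem:Ackermann}
Satisfiability for $\EPDL$, with budgets in $(\N^\infty)^d$, is \Ack-complete for every fixed $d \geq 3$, and also when $d$ is part of the input.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{theorem:Decidability}. Propositions~\ref{proposition:Leaks} and \ref{proposition:Hanoi} reduce every problem in \Ack{} to unsatisfiability for $d = 3$, and this class is closed under complement. For $d > 3$, pad all budgets with $\infty$.
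\end{proof}

\subsection{One Resource}\label{subsection:One}

We return to the notation of Section~\ref{section:Decidability} and let $d = 1$. Every position is now tame (list the credits in decreasing order), and is equivalent to one with at most one ban for each automaton state. By Proposition~\ref{proposition:Rounds}, the set $W := W_L$ satisfies $W = \Gamma(W)$. So it is the largest set $U$ with $U \subseteq \Gamma(U)$, and it lies in every $W_i$. We show that credits beyond an exponential threshold do not matter for $W$. Put
$$
M = |T|(4c+6)^{|Q|}, \qquad G = c(M+1), \qquad K = (|Q|+1)G + 1.
$$

\begin{lemma}\label{lemma:OneStable}
The set $W$ is $K$-stable.
\end{lemma}
\begin{proof}
Let $s$ have at most one ban for each automaton state, and let $s_0 := s|_K \in W$. We have to show $s \in W$. Choose $B \in \{0, G, \dots, |Q|G\}$ such that no credit of $s_0$ lies in the interval $(B, B+G]$. Call the bans of $s_0$ with finite credit above $B+G$ \emph{high}, and likewise their descendants. The other bans of $s_0$, newly issued bans, and the descendants of both are \emph{low}. We keep the two kinds in separate sets. For a position $y$ divided in this way, let $y^{+\lambda}$ result from adding $\lambda \in \N$ to all high credits.

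The \emph{rank} of $y$ is the least $i$ such that $y^{+\lambda} \notin W_i$ for some $\lambda$, or $\infty$ if there is none. As the $W_i$ are downward closed, the rank depends only on the \emph{profile} of $y$. This consists of its type and, for each $q \in Q$, the largest low credit at $q$ (if any) and whether $q$ carries a high ban. Since $K > B+G$, we have $s \preceq s_0^{+\lambda}$ for large $\lambda$. It thus suffices to show that $s_0$ has rank $\infty$.

Suppose not. We construct positions $s_0, s_1, \dots$ in $W$ of strictly decreasing rank, each reached from the previous one by a sequence of steps. Let $h_j$ be the total weight of the steps from $s_0$ to $s_j$. We continue as long as $h_j \leq B + cM$, which guarantees that the high credits of $s_j$ exceed $c$.

Let $s_j$ have rank $i+1$ and choose $\lambda$ with $s_j^{+\lambda} \notin W_{i+1}$. This position has no clash, since $s_j$ has none. So some diamond has no $W_i$-witness at $s_j^{+\lambda}$, although it has a $W$-witness at $s_j$. Its budget is finite, as otherwise a suitably flushed witness would serve at both positions. Hence all prefixes of the witness weigh at most $c$, and no high ban expires along it. Where the witness visits $y$, the same steps from $s_j^{+\lambda}$ therefore visit $y^{+\lambda}$. For one of these positions $y^{+\lambda} \notin W_i$, and we put $s_{j+1} = y$.

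Since ranks decrease, the construction stops with some $h_j > B + cM$. Call $j$ a \emph{record} if $h_j$ exceeds $B$ and all $h_{j'}$ with $j' < j$. As $h_0 = 0$ and $h_{j+1} \leq h_j + c$, there are more than $M$ records. At a record $j$, the finite low bans of $s_0$ have no descendants left. Any other finite low ban stems from one which was issued with credit at most $c$, at a moment when the total weight was at most $h_{j'} + c$ for some $j' < j$. Its credit in $s_j$ is therefore at most $2c$. This leaves at most $M$ profiles for records. Two records then have the same rank, a contradiction.
\end{proof}

\begin{lemma}\label{lemma:Pushdown}
Let $U$ be downward closed and $K$-stable, given by its $K$-truncated members with at most one ban for each automaton state. Let $s$ have at most $|Q|$ bans, with finite credits at most $H := K+c$. Then $s \in \Gamma(U)$ can be decided in time exponential in $|\varphi|$.
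\end{lemma}
\begin{proof}
We search for a witness using $n = |Q|+1$ registers. One holds the remaining credit of the diamond. The others hold the largest credit of a ban at each automaton state, and may be empty. A step first replaces each ban register by a maximum of some registers and budgets of $\varphi$. It then applies its weight as a sequence of simultaneous increments, or a sequence of simultaneous decrements, of all registers. A ban register which would become negative is emptied, and the register of the diamond must not become negative. Membership in $U$ depends only on the type and the $K$-truncated registers.

A pushdown system can maintain these registers. Its control records which of them are empty or $\infty$, and stores the values up to $H$. Each register with a larger finite value carries one of $n$ names, where equal values share a name, and the control stores the order of the named values. The invariant is that a register of value $H+i$ carries a name whose topmost occurrence is in the $i$-th stack cell from the top.

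An increment pushes one cell. If some registers have value $H$, they receive an unused name, which is written in this cell; otherwise the cell is blank. A decrement pops one cell, if there is one. If that cell bears a name in use, the registers with this name receive the value $H$. Maxima are computed in the control. All of these operations preserve the invariant.

Including the current type and the automaton state of the diamond, there are exponentially many control states. Reachability of a control state in a pushdown system is decidable in polynomial time \cite{BEM}, which proves the claim.
\end{proof}

\begin{theorem}[One resource]\label{theorem:OneResource}
Satisfiability for $\EPDL$ with $d = 1$ and budgets in binary is \Exp-complete.
\end{theorem}
\begin{proof}
Hardness is inherited from $\PDL$ \cite{FischerLadner}. For the upper bound, let $s^\uparrow$ result from $s$ by replacing each finite credit $\geq K$ by $K+c$. This operation is monotone and depends only on $s|_K$. Hence the sets
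$$
U_0 = W_0, \qquad U_{i+1} = \{s \mid s^\uparrow \in \Gamma(U_i)\}
$$
are downward closed and $K$-stable, and they decrease. They are determined by their members among $|T|(K+3)^{|Q|}$ positions. So they reach a limit $U$ after exponentially many rounds, and by Lemma~\ref{lemma:Pushdown} we can compute $U$ in exponential time.

We claim that $U = W$. If $W \subseteq U_i$ and $s \in W$, then Lemma~\ref{lemma:OneStable} gives $s^\uparrow \in W = \Gamma(W) \subseteq \Gamma(U_i)$. Thus $W \subseteq U$ by induction. Conversely, let $s \in U$. Then $s|_{K+c} \preceq s^\uparrow \in \Gamma(U)$, so $s \in \Gamma(U)$ by Lemma~\ref{lemma:Truncation}. Hence $U \subseteq \Gamma(U)$ and $U \subseteq W$. The theorem now follows from Proposition~\ref{proposition:Rounds}.
\end{proof}

\section{Undecidability with Overdrafts}\label{section:Overdrafts}

In this section, we allow executions to exceed their budget temporarily. In the \emph{net semantics}, $\diam{\pi}^m\varphi$ holds at $x$ if some $\pi$-path from $x$ to a state satisfying $\varphi$ has \emph{total} weight at most $m$. This is what the tropical definitions of composition and iteration in \cite{MP} yield for integer weights.

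Consider finite automata with states $1, \dots, n$, some of them initial and some final, whose transitions $(j,a,v,j')$ carry a letter $a \in \Sigma$ and a weight $v \in \Z$. The following is due to Krob \cite{Krob} (see also \cite{ABK}, where the weights are negated).

\begin{fact}\label{fact:Krob}
It is undecidable whether, for a given automaton of this kind, there is a word on which every accepting run has negative total weight.
\end{fact}

\begin{theorem}[Overdrafts]\label{theorem:Overdrafts}
In the net semantics satisfiability is undecidable, already for $d = 1$ and formulas with finite budgets.
\end{theorem}
\begin{proof}
Given an automaton, let $V$ consist of $0$ and its negative weights. We use the atomic programs $a \in \Sigma$, two further programs $b$ and $f$, and $e_v$ for $v \in V$. Put $\alpha = b \cup \bigcup \Sigma$ and $\alpha^0 = \top?$, and define
$$
\mathsf{low}(\pi,v) = \begin{cases}
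\boxm{\pi}^{v-1}\bot & \text{if } v \geq 1,\\
\boxm{\pi;e_v}^0\bot & \text{if } v \in V,
\end{cases}
\qquad
\eta = \bigwedge_{v \in V}\diam{e_v}^{1-v}\top.
$$
If $\mathsf{low}(\pi,v)$ holds at $x$, then a $\pi$-path from $x$ weighs at least $v$, provided that $v \geq 1$ or that its last state satisfies $\eta$. Conversely, if each $e_v$-transition weighs $1-v$ and all $\pi$-paths from $x$ weigh at least $v$, then $\mathsf{low}(\pi,v)$ holds at $x$.

Let $\theta_j$ be the conjunction of $\eta$, of $\mathsf{low}(\alpha^{n-j};a^{j'},v)$ for all transitions $(j,a,v,j')$, and of $\mathsf{low}(\alpha^{n-j};f,1)$ if $j$ is final. With $\beta_a = a;\theta_1?;\dots;a;\theta_n?$ for $a \in \Sigma \cup \{b\}$, consider
$$
\Big\langle \beta_b;\Big(\bigcup_{a \in \Sigma}\beta_a\Big)^{\!\ast};f \Big\rangle^{0}\top \ \wedge \bigwedge_{j \text{ initial}}\mathsf{low}(b^j,0).
$$

Suppose that this formula holds at some state. A path for its diamond consists of blocks $0, \dots, N$ of $n$ transitions each, labelled $b, a_1, \dots, a_N$, followed by an $f$-transition. Let $h(i,j)$ be the weight of the prefix which ends with the $j$-th transition of block $i$. Since the total weight is at most $0$, we obtain
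\begin{itemize}
\item $h(0,j) \geq 0$ for initial $j$,
\item $h(i+1,j') \geq h(i,j) + v$ for all transitions $(j,a_{i+1},v,j')$,
\item $h(N,j) \leq -1$ for final $j$.
\end{itemize}
Therefore every accepting run on $a_1 \cdots a_N$ has negative weight.

Conversely, let $a_1 \cdots a_N$ be such a word and let $\Lambda$ be a large integer. Put $h(0,j) = 0$ for initial $j$ and $h(0,j) = -\Lambda$ otherwise. Let $h(i+1,j')$ be the maximum of $-\Lambda$ and of the numbers $h(i,j)+v$ for transitions $(j,a_{i+1},v,j')$. Each $h(N,j)$ is either the weight of a run on the word from an initial state to $j$, or the sum of $-\Lambda$ and at most $N$ weights. So all three conditions hold if $\Lambda$ is large enough. Take the model which consists of a single path as above, with prefix weights $h(i,j)$ and total weight $0$, and add an $e_v$-loop of weight $1-v$ at every state for each $v \in V$. The formula holds at its first state. The theorem follows from Fact~\ref{fact:Krob}.
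\end{proof}

\section{Conclusion and Future Research}\label{section:Conclusion}

We have shown that $\PDL$ with budgets remains decidable when any number of integer resources can be released as well as consumed, as long as budgets are respected at every step. With budget entries in $\N^\infty$, satisfiability is \Exp-complete for one resource and \Ack-complete for three or more. Allowing overdrafts makes it undecidable.

Two questions about \emph{complexity} remain. For exactly two resources, our results only place the problem between \Exp{} and \Ack. The same is true for several resources and finite budgets, because the marks of Subsection~\ref{subsection:Hanoi} have to ignore two of the three resources.

We have not given an \emph{axiomatization}. The credit left after $\pi_1$ in an execution of $\pi_1;\pi_2$ is unbounded, so the reduction axiom for composition in \cite{MP} is no longer valid. A calculus with variables for credits may be the right replacement. It would also be interesting to treat real-valued weights, converse programs, and Game Logic. For the last two, our method would need a substantial change, since it lets bans travel only forwards and fulfils each diamond on a path of its own.

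\begin{thebibliography}{99}

\bibitem{ACJT}
P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson, and Y.-K. Tsay.
Algorithmic analysis of programs with well quasi-ordered domains.
\emph{Inform. and Comput.} 160 (2000), 109--127.

\bibitem{ABDL}
N.~Alechina, N.~Bulling, S.~Demri, and B.~Logan.
On the complexity of resource-bounded logics.
\emph{Theoret. Comput. Sci.} 750 (2018), 69--100.

\bibitem{ALNR}
N.~Alechina, B.~Logan, H.~N. Nguyen, and F.~Raimondi.
Model-checking for Resource-Bounded ATL with production and consumption of resources.
\emph{J. Comput. System Sci.} 88 (2017), 126--144.

\bibitem{ABK}
S.~Almagor, U.~Boker, and O.~Kupferman.
What's decidable about weighted automata?
\emph{Inform. and Comput.} 282 (2022), 104651.

\bibitem{BEM}
A.~Bouajjani, J.~Esparza, and O.~Maler.
Reachability analysis of pushdown automata: application to model-checking.
In \emph{CONCUR 1997}, LNCS 1243, 135--150.

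\bibitem{Bouyer}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
In \emph{FORMATS 2008}, LNCS 5215, 33--47.

\bibitem{BCW}
W.~Buchholz, A.~Cichon, and A.~Weiermann.
A uniform approach to fundamental sequences and hierarchies.
\emph{Math. Logic Quart.} 40 (1994), 273--286.

\bibitem{BullingFarwer}
N.~Bulling and B.~Farwer.
Expressing properties of resource-bounded systems: the logics RBTL and RBTL$^\ast$.
In \emph{CLIMA X}, 2009.

\bibitem{FFSS}
D.~Figueira, S.~Figueira, S.~Schmitz, and Ph. Schnoebelen.
Ackermannian and primitive-recursive bounds with Dickson's Lemma.
In \emph{LICS 2011}, 269--278.

\bibitem{FinkelSchnoebelen}
A.~Finkel and Ph. Schnoebelen.
Well-structured transition systems everywhere!
\emph{Theoret. Comput. Sci.} 256 (2001), 63--92.

\bibitem{FischerLadner}
M.~J. Fischer and R.~E. Ladner.
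Propositional dynamic logic of regular programs.
\emph{J. Comput. System Sci.} 18 (1979), 194--211.

\bibitem{HKT}
D.~Harel, D.~Kozen, and J.~Tiuryn.
\emph{Dynamic Logic}. MIT Press, 2000.

\bibitem{HPS}
D.~Harel, A.~Pnueli, and J.~Stavi.
Propositional dynamic logic of nonregular programs.
\emph{J. Comput. System Sci.} 26 (1983), 222--243.

\bibitem{Krob}
D.~Krob.
The equality problem for rational series with multiplicities in the tropical semiring is undecidable.
\emph{Internat. J. Algebra Comput.} 4 (1994), 405--425.

\bibitem{LMX}
K.~G. Larsen, R.~Mardare, and B.~Xue.
Alternation-free weighted mu-calculus: decidability and completeness.
\emph{Electron. Notes Theor. Comput. Sci.} 319 (2015), 289--313.

\bibitem{LiangWang}
X.~Liang and Y.~N. W\'ang.
Propositional dynamic logic for resource-bounded programs.
arXiv:2612.09379, 2026.

\bibitem{LLS}
C.~L\"oding, C.~Lutz, and O.~Serre.
Propositional dynamic logic with recursive programs.
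\emph{J. Log. Algebr. Program.} 73 (2007), 51--69.

\bibitem{MP}
K.~Manoorkar and W.~Poiger.
Propositional dynamic logic with program costs.
arXiv:2611.02971, 2026.

\bibitem{Pratt}
V.~R. Pratt.
Models of program logics.
In \emph{FOCS 1979}, 115--122.

\bibitem{Schmitz}
S.~Schmitz.
Complexity hierarchies beyond Elementary.
\emph{ACM Trans. Comput. Theory} 8 (2016), Article 3.

\bibitem{SchmitzSchnoebelen}
S.~Schmitz and Ph. Schnoebelen.
\emph{Algorithmic Aspects of WQO Theory}. Lecture notes, 2012.

\bibitem{Schnoebelen}
Ph. Schnoebelen.
Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets.
In \emph{MFCS 2010}, LNCS 6281, 616--628.

\end{thebibliography}

\end{document}
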